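# How Many Guardrails Can an Adaptive Experiment Afford? Sharp Asymptotic Budgets under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An organization that tests many candidate experiences rarely judges them on one number. Alongside its primary metric it tracks a growing list of guardrails. Each customer reveals all of these metrics at once, so another guardrail takes no extra traffic to record. It does, however, change which treatment is best and how hard that treatment is to recognize.

Zhang et al. [17] and Mason and McQueen [11] rank $K$ treatments by the worst of their $M$ standardized effects against a shared control. They search for the winner with variants of sequential halving [7]. Mason and McQueen add correlated metrics, G-optimal allocations and a Gaussian prior on the means. Both papers state instance-wise upper bounds on the error. This leaves open how much traffic the Bayesian problem requires, and how the answer depends on $M$.

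We answer this question asymptotically, with exact constants, for Gaussian observations and a prior shared by all treatments and the control. Let $\tau^2$ be the ratio of prior variance to noise variance, and let $K\to\infty$ with small effects, $\tau^2\log K\to0$. For independent metrics and a budget of $xKt^*/\tau^2$ samples, the least possible error probability has the following limit. Here $\eta>0$ is any constant.

| Number of metrics | Cost per treatment $t^*$ | Limiting error |
|---|---|---|
| $M\ll\log K$ | $\dfrac1{\log K}$ | $e^{-x}$ |
| $\log K\ll M\le(\log K)^{4-\eta}$ | $2\sqrt3\left(\dfrac{\pi M}{2\log^4K\,\log^2(M/\log K)}\right)^{1/3}$ | $e^{-x}$ |
| $M\ge(\log K)^{4+\eta}$ | $\dfrac{\log M}{4\log\log K}-1$ | $\max(0,1-x)$ |

Thus $o(\log K)$ guardrails are free to first order, and the error curve changes shape near $M=\log^4K$. Our theorem also covers $M\asymp\log K$. It extends the last row to metrics that are correlated within independent, identically distributed groups of fixed size.

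We draw two further conclusions about [11].

- In all of these regimes, sequential halving with equal rounds needs $\Omega(\log K)$ times the optimal budget, whatever design it uses within a round.
- The cost of many guardrails comes from the max-min ranking. With $M\gg\log K$ independent metrics and a validation test of fixed precision, the treatment most likely to pass all tests *jointly* can be found with $\Theta(K/(\tau^2\log K))$ samples, however large $M$ is.

The closest Bayesian analyses concern one metric. Atsidakou et al. [1] analyze halving and prove a two-arm lower bound, Nguyen et al. [12] analyze static allocations, and Huang et al. [5] allow abstention. Xue et al. [16] study the role of the number of objectives in the frequentist fixed-confidence setting.

Our techniques have several sources. Searching for one unusual population with one-sided sequential tests [15] is studied by Malloy et al. [10], and the two error curves are familiar from Koopman's search theory [9]. The second-moment and Hellinger calculations follow the pattern of sparse mixture detection [4, 6]. The underlying phenomenon is noise sensitivity [2], here of the event that a treatment clears every guardrail. What is new is the resulting dependence on $M$ and its transition.

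### 1.1 Problem Setting

Treatment $0$ is the control. The means are $\boldsymbol\mu_a=\tau\boldsymbol\theta_a$ for $a=0,\dots,K$, where the $\boldsymbol\theta_a\in\mathbb R^M$ are independent draws from $\gamma=\mathcal N(0,\boldsymbol\Gamma)$. Sampling $a$ returns $\mathbf x_a\sim\mathcal N(\boldsymbol\mu_a,\boldsymbol\Sigma)$. The parameters $\tau,\boldsymbol\Gamma,\boldsymbol\Sigma$ are known. This is the model of [11, Section 4] with $\mathbf C=2\tau^2\boldsymbol\Gamma$, a common noise covariance, and the prior mean subtracted.

The metrics form $M/d$ independent groups of fixed size $d$. That is, each of $\boldsymbol\Gamma$ and $\boldsymbol\Sigma$ is block diagonal and repeats its own fixed, positive definite $d\times d$ correlation matrix. Independent metrics are the case $d=1$.

All validation tests have the same level $\alpha$. The target is
$$a^*=\arg\max_{a\ge1}S_a,\qquad S_a=\min_m(\theta_{a,m}-\theta_{0,m}).$$
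This is the target of [17]. When $\boldsymbol\Sigma=\mathbf I$, it is also the max-min target of [11]. Let $\mathrm{err}(N)$ be the infimum of $\mathbb P(\widehat a\ne a^*)$ over all adaptive, randomized algorithms taking at most $N$ samples. The probability includes the draw of the means.

Write $L=\log K$ and $\ell=\sqrt{\log(2M)}$. All limits are as $K\to\infty$, with $M,N,\tau$ depending on $K$ and $\tau^2L\to0$. "With high probability" (whp) means with probability tending to one. Positive constants $c,C$ may change between lines and depend on parameters held fixed. Let $\phi,\Phi$ be the standard normal density and distribution function, and put
$$\bar\Phi=1-\Phi,\qquad \Lambda=-\log\bar\Phi,\qquad h=\phi/\bar\Phi.$$

The average of $n$ samples, divided by $\tau$, is a sufficient statistic $Y\sim\mathcal N(\boldsymbol\theta,\boldsymbol\Sigma/t)$ with *precision* $t=n\tau^2$. The posterior covariance is $\mathbf P_t=(\boldsymbol\Gamma^{-1}+t\boldsymbol\Sigma^{-1})^{-1}$. Let $u(t)$ be its smallest diagonal entry.

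Fix $\eta>0$. We consider two regimes.

**Many metrics:** $M\ge L^{4+\eta}$, with any fixed $d$. Define $t^*$ by
$$u(t^*)=\frac{4\log L}{\log M}.$$
Since $u$ decreases continuously from $1$ and $u(t)\asymp1/(1+t)$, we have $t^*\asymp\log M/\log L$. For $d=1$, this gives the last row of the table.

**Few metrics:** $M\le L^{4-\eta}$ and $d=1$. With $Z\sim\mathcal N(0,1)$, define $s^*,J^*,t^*$ by
$$M\,\mathbb E\Lambda(s^*+Z)=L,\qquad J^*=M\,\mathbb Eh(s^*+Z)^2,\qquad t^*=2/J^*.$$

In both regimes, set $N^*=Kt^*/\tau^2$.

## 2 Lower Bounds on the Budget to Identify $a^*$

We first reduce identification to a question about a single treatment. Given the control, define
$$H(s)=-\log\mathbb P(S_1>s\mid\boldsymbol\theta_0),\qquad W=\{s:|H(s)-L|\le\log L\}.$$
The variables $H(S_a)$ are independent standard exponentials. Hence whp the two largest scores lie in the interval $W$, and their $H$-values differ by at least $1/L$.

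Let $\pi_s$ be $\gamma$ conditioned on the score exceeding $s$. Write $\mathrm{TV}_t(\pi,\pi')$ for the total variation distance between the laws of $Y$ at precision $t$ under priors $\pi$ and $\pi'$. Let $\gamma_v=\mathcal N(v,\mathbf I)$, and let $\mathrm{ent}$ denote binary entropy.

**Proposition 2.1.** *Suppose an algorithm takes at most $N$ samples and returns a set $\widehat{\mathcal A}$ of at most $k$ treatments. Condition on the control's mean and on the runner-up's index and mean. Let $s$ be the runner-up's score. For an integer $n\ge1$, put*
$$t=n\tau^2,\qquad p=e^{-H(s)},\qquad\delta=\frac{N/n+k}{K-1}+p.$$

*(a) The conditional probability that $a^*\in\widehat{\mathcal A}$ is at most $\delta+\mathrm{TV}_t(\pi_s,\gamma)$.*

*(b) If $d=1$ and $\delta\le1/2$, then for every $v$ the conditional probability that $a^*\notin\widehat{\mathcal A}$ is at least*
$$\exp\left(-\frac{D+\mathrm{ent}(\delta)}{1-\delta}\right)-\mathrm{TV}_t(\pi_s,\gamma_v),\qquad D=\frac{\|v\|^2}2\left(\frac{N\tau^2}{K-1}+tp\right).$$

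*Proof.* Let $\nu$ be $\gamma$ conditioned on the score being below $s$. Under our conditioning, $a^*$ is uniform among the other $K-1$ treatments. Its mean has law $\pi_s$, and the remaining $K-2$ means are independent draws from $\nu$.

Let $\mathbb P_a^\pi$ be the law of the experiment when $\boldsymbol\theta_a\sim\pi$ and the other $K-2$ means have law $\nu$. Then $\mathbb P_a^\nu$ does not depend on $a$, and it is within total variation $p$ of $\mathbb P_a^\gamma$.

Let $N_a$ count the samples of $a$, and define $E_a=\{a\in\widehat{\mathcal A}\}\cup\{N_a>n\}$. At most $N/n+k$ of these events occur. Averaging over $a$ under the common law $\mathbb P_a^\nu$, and then changing measure, gives
$$\operatorname{avg}_a\mathbb P_a^\gamma(E_a)\le\delta,\qquad \operatorname{avg}_a\mathbb E_a^\gamma\min(N_a,n)\le\frac N{K-1}+np.$$

Stop the experiment if it requests sample $n+1$ of $a$. The stopped run determines $E_a$, so $|\mathbb P_a^\pi(E_a)-\mathbb P_a^{\pi'}(E_a)|\le\mathrm{TV}_t(\pi,\pi')$. This proves (a).

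For (b), couple $\boldsymbol\theta_a\sim\gamma$ with $\boldsymbol\theta_a+v$. For fixed means, the chain rule (as in [8, Lemma 1]) shows that the Kullback–Leibler divergence between the stopped runs is $\tfrac12\tau^2\|v\|^2\,\mathbb E\min(N_a,n)$. Put $\beta=\operatorname{avg}_a\mathbb P_a^{\gamma_v}(E_a^c)$. Data processing and joint convexity give
$$D\ge\mathrm{kl}\big(\operatorname{avg}_a\mathbb P_a^\gamma(E_a),\,1-\beta\big)\ge(1-\delta)\log(1/\beta)-\mathrm{ent}(\delta).$$
The probability of missing $a^*$ is at least $\beta-\mathrm{TV}_t(\pi_s,\gamma_v)$. □

To evaluate these bounds, let $G(b,\rho)=\mathbb P(Z>b,Z'>b)$ for standard normals with correlation $\rho\in[0,1)$. Plackett's identity [14] states that
$$G(b,\rho)=\bar\Phi(b)^2+\frac1{2\pi}\int_0^\rho\frac{e^{-b^2/(1+w)}}{\sqrt{1-w^2}}\,dw.\tag{1}$$
For $\rho$-correlated standard Gaussian vectors and any measurable set $A$, hypercontractivity [13, Chapters 9 and 11] gives
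$$\mathbb P(Z\in A,Z'\in A)\le\mathbb P(Z\in A)^{2/(1+\rho)}.\tag{2}$$

With many metrics, a typical treatment falls below the winning level on order $L$ of them. The next result locates the precision at which the absence of these failures becomes visible.

**Proposition 2.2.** *In the many-metric regime, fix $\epsilon\in(0,1)$. The following hold whp, with (a) and (b) simultaneous over $s\in W$.*

*(a) If $t\le(1-\epsilon)t^*$, then $\mathrm{TV}_t(\pi_s,\gamma)\le L^{-c}$.*

*(b) If $t\ge(1+\epsilon)t^*$, the likelihood ratio $f(Y)$ of $\pi_s$ to $\gamma$ satisfies $\mathbb E_\gamma\sqrt f\le\exp(-L^c)$.*

*(c) The two largest scores differ by at least $1/(L^3\ell)$.*

*Proof.* By data processing, it suffices to treat $t=(1\pm\epsilon)t^*$. Since $t^*$ is bounded away from zero, $\epsilon t^*\boldsymbol\Sigma^{-1}\succeq c\mathbf P_{t^*}^{-1}$. Inverting and using $M^{u(t^*)}=L^4$, we obtain
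$$M^{u((1-\epsilon)t^*)}\ge L^{4+c},\qquad M^{u((1+\epsilon)t^*)}\le L^{4-c}.\tag{3}$$

Say that metric $m$ *fails* if $\theta_m\le s+\theta_{0,m}$, where $\boldsymbol\theta\sim\gamma$. Given the control, let $p_m(s)$ be its prior probability of failing and $q_m(s)$ its posterior probability given $Y$. Both increase with $s$.

Put $b=-s/\sqrt2$. Two conditionally independent posterior draws of $\theta_m$ have covariance $1-\mathbf P_t^{m,m}$. Averaging over the control as well as $Y$, we therefore have
$$\mathbb Ep_m=\bar\Phi(b),\qquad\mathbb Eq_m^2=G\big(b,\,1-\mathbf P_t^{m,m}/2\big).$$
Choose $s_-$ and $s_+$ so that $M\bar\Phi(b)$ equals $L/4$ and $2dL$, respectively. With $u=u(t)$, inequality (2) gives
$$\sum_m\mathbb Eq_m(s_+)^2\le M\left(\frac{2dL}M\right)^{4/(4-u)}\le C\left(L^4M^{-u}\right)^{1/(4-u)}.\tag{4}$$
At $t=0$ we have $q_m=p_m$ and $u=1$. Thus $\sum_mp_m(s_+)^2\to0$ in probability.

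For a group $B$, let $p_B,q_B$ be the prior and posterior probabilities that some metric in $B$ fails. Each lies between the maximum and the sum of the corresponding probabilities over $m\in B$. So whp, for all $s\le s_+$, we have $\sum_Bp_B^2=o(1)$, every $p_B\le1/2$, and
$$\frac1d\sum_mp_m\le H(s)=-\sum_B\log(1-p_B)\le2\sum_mp_m.$$
The variance of $\sum_mp_m(s_\pm)$ is at most $d$ times its mean. Chebyshev's inequality now shows that $W\subset[s_-,s_+]$ whp.

Given the control, $f=\prod_Bf_B$, where the factors $f_B=(1-q_B)/(1-p_B)$ are independent, have mean one and lie in $[0,2]$. Their conditional variances satisfy
$$\mathbb E[q_B^2\mid\boldsymbol\theta_0]-p_B^2\le\operatorname{Var}(f_B)\le4d\sum_{m\in B}\mathbb E[q_m^2\mid\boldsymbol\theta_0].\tag{5}$$

*(a)* By (3), (4), (5) and Markov's inequality, whp $\sum_B\operatorname{Var}(f_B)\le L^{-c}$ for all $s\le s_+$. Now use
$$4\,\mathrm{TV}_t^2\le\operatorname{Var}(f)\le\exp\Big(\sum_B\operatorname{Var}(f_B)\Big)-1.$$

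*(b)* In each group choose a metric with $\mathbf P_t^{m,m}=u$. Take $b=-s_-/\sqrt2$, which tends to infinity, and $\rho=1-u/2$. Restrict the integral in (1) to $[\rho-b^{-2},\rho]$ and use $e^{-b^2/2}\ge b\bar\Phi(b)$. This gives
$$G(b,\rho)\ge\frac{c\,e^{-b^2/(1+\rho)}}{b\sqrt{ub^2+2}}\ge\frac{c\,\bar\Phi(b)^{4/(4-u)}}{\sqrt{ub^2+2}}.$$
Here $b^2\le2\log M$, so $ub^2\le8\log L$. By (3),
$$\frac Md\,G(b,\rho)\ge\frac{c\,(L^4M^{-u})^{1/(4-u)}}{\sqrt{\log L}}\ge L^{c}.$$
The left side is the mean of the sum of $\mathbb E[q_m(s_-)^2\mid\boldsymbol\theta_0]$ over the chosen metrics. These terms are independent and lie in $[0,1]$, so whp their sum is at least half its mean. By (5), $\sum_B\operatorname{Var}(f_B)\ge L^c$ throughout $[s_-,s_+]$. Since $f_B\le2$,
$$1-\mathbb E_\gamma\sqrt{f_B}=\tfrac12\mathbb E_\gamma(\sqrt{f_B}-1)^2\ge\operatorname{Var}(f_B)/12.$$
Multiplying over groups proves (b).

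*(c)* For all $z$, we have $\phi(z)\le C\ell\,\Phi(z)+1/M$, as is seen by splitting at $z=-\sqrt2\ell$. Thus whp, throughout $W$,
$$H'(s)\le2\sum_m\phi(s+\theta_{0,m})\le C\ell L.$$
The two largest $H$-values differ by at least $1/L$ whp, which proves the claim. □

With few metrics, the winner instead looks like an ordinary treatment whose mean has been shifted. For $d=1$, the law $\pi_s$ is a product of truncated normals. Its mean $v(s)$ has entries $h(s+\theta_{0,m})$. Put $J(s)=\|v(s)\|^2$.

**Proposition 2.3.** *In the few-metric regime, the following hold.*

*(a) We have $L^c\le J^*\le CL$ and $\sup_{s\in W}|J(s)/J^*-1|\to0$ in probability. Moreover,*
$$J^*\sim2L\quad\text{if }M/L\to0,\qquad J^*\sim\frac1{\sqrt3}\left(\frac{2L^4\log^2(M/L)}{\pi M}\right)^{1/3}\quad\text{if }M/L\to\infty.$$

*(b) If $t=O(t^*)$, then $\sup_{s\in W}\mathrm{TV}_t(\pi_s,\gamma_{v(s)})\to0$ in probability.*

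*Proof.* Passing to subsequences, assume $M/L\to\omega\in[0,\infty]$.

*(a)* Here $H(s)=\sum_m\Lambda(s+\theta_{0,m})$. For fixed $\lambda>0$, let $s_\lambda$ solve $\mathbb EH(s_\lambda)=\lambda L$. Both $H$ and $J$ are increasing, so it suffices to check two facts. First, $H(s_\lambda)$ and $J(s_\lambda)$ are asymptotic to their means in probability. Second, $\mathbb EJ(s_\lambda)/J^*$ tends to a continuous function of $\lambda$.

If $\omega=0$, then $s_\lambda\to\infty$. As $s\to\infty$, we have $\Lambda(s+Z)/s^2\to1/2$ and $h(s+Z)^2/s^2\to1$ in mean. Both facts follow, with $\mathbb EJ(s_\lambda)\sim2\lambda L$.

If $0<\omega<\infty$, then $s_\lambda$ tends to a finite continuous function of $\lambda$. Both facts follow from continuity and Chebyshev's inequality, and $J^*\asymp L$.

If $\omega=\infty$, then $s=s_\lambda\to-\infty$. The event $s+Z>s/10$ contributes $O(e^{-2s^2/5})$ to any fixed moment of $\Lambda(s+Z)$ or $h(s+Z)$. Off this event, $\Lambda\sim\Phi$ and $h\sim\phi$ uniformly, and both tend to zero. Therefore
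$$\mathbb E\Lambda(s+Z)\sim\Phi(s/\sqrt2)\sim\frac{e^{-s^2/4}}{\sqrt\pi|s|},\qquad\mathbb Eh(s+Z)^2\sim\frac{e^{-s^2/3}}{2\pi\sqrt3},$$
and the variances of $H(s)$ and $J(s)$ are of smaller order than their means. It follows that $s_\lambda^2\sim4\log(M/L)$ and that $\mathbb EJ(s_\lambda)$ is asymptotic to $\lambda^{4/3}$ times the stated formula. This is eventually at least $L^{\eta/3}$, so Chebyshev's inequality applies.

*(b)* Put $r=t/(1+t)$. By (a), $r=O(L^{-c})$ and whp $rJ=O(1)$ on $W$. Rescale the observation to $Y=\sqrt r\boldsymbol\theta+\sqrt{1-r}\,Z$. Let $f$ and $g$ be its likelihood ratios under $\pi_s$ and $\gamma_v$ relative to $\gamma$, where $v=v(s)$. Then $g=\exp(\sqrt r\langle v,Y\rangle-rJ/2)$. Direct calculation and Jensen's inequality give
$$\mathbb E_\gamma g^2=e^{rJ},\qquad\mathbb E_\gamma fg=\mathbb E_{\pi_s}e^{r\langle v,\boldsymbol\theta\rangle-r^2J/2}\ge e^{rJ-o(1)}.$$

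With $z_m=s+\theta_{0,m}$, we also have $\mathbb E_\gamma f^2=\prod_mG(z_m,r)/\bar\Phi(z_m)^2$. If $\omega=0$, inequality (2) bounds this by $e^{2rH(s)}=e^{rJ+o(1)}$. If $\omega>0$, then whp $\max_mz_m^2=O(\log L)$ on $W$, and (1) bounds it by
$$\exp\left(\frac{rJ\,e^{r\max_mz_m^2}}{\sqrt{1-r^2}}\right)=e^{rJ+o(1)}.$$
Hence $\mathbb E_\gamma(f-g)^2\to0$ in probability, uniformly on $W$. □

**Theorem 2.4.** *In the setting of Section 1.1, suppose $N/N^*\to x\in[0,\infty)$. Then $\liminf\mathrm{err}(N)$ is at least $1-x$ in the many-metric regime, and at least $e^{-x}$ in the few-metric regime.*

*Proof.* In both regimes $t^*/\tau^2\to\infty$, so rounding is negligible. Apply Proposition 2.1 with $k=1$, noting that whp $s\in W$ and $p\le L/K$.

With many metrics, take $n=\lfloor(1-\epsilon)t^*/\tau^2\rfloor$. Proposition 2.2(a) bounds the success probability by $x/(1-\epsilon)+o(1)$. Let $\epsilon\to0$.

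With few metrics, take $n=\lfloor Tt^*/\tau^2\rfloor$ for a large constant $T$, and $v=v(s)$. By Proposition 2.3, $\delta\to x/T$, $D\to x$, and the total variation term vanishes. Let $T\to\infty$. □

**Corollary 2.5.** *In either regime, suppose an algorithm has $\lceil\log_2K\rceil$ rounds with equal budgets and discards half of its treatments after each round. If $N=o(N^*\log K)$, its error probability tends to one.*

*Proof.* For fixed $j$, the first $j$ rounds use $N'=o(N^*)$ samples and leave at most $K/2^j+1$ treatments. Choose $n$ with $N'/(nK)\to0$ and $t=n\tau^2=o(t^*)$. Then $\mathrm{TV}_t(\pi_s,\gamma)\to0$ in probability. With many metrics this is Proposition 2.2(a). With few it follows from Proposition 2.3 and $\mathrm{TV}_t(\gamma_v,\gamma)\le\sqrt t\|v\|$. By Proposition 2.1(a), $a^*$ survives these rounds with probability at most $2^{-j}+o(1)$. Let $j\to\infty$. □

This covers both the frequentist and Bayesian algorithms of [11].

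## 3 Optimal Screening for Multi-Objective Optimization

The lower bounds suggest learning the control, screening each treatment cheaply, and measuring only the survivors accurately. Put $t_f=L^8\ell^2$ and $n_f=\lceil t_f/\tau^2\rceil$. To *measure* $a$ means to take $n_f$ fresh samples and draw $\widetilde{\boldsymbol\theta}_a$ from the posterior based on these samples alone.

---

**Algorithm 1: Screen and measure**

**Input:** budget $N$ and parameter $\epsilon\in(0,1/3)$.

1. Measure the control. Using $\widetilde{\boldsymbol\theta}_0$ in place of $\boldsymbol\theta_0$, choose $s$ with $H(s)=L-\log L$.
2. Screen the treatments.
   - *Many metrics.* Let $n=\lceil(1+\epsilon)t^*/\tau^2\rceil$. Sample each of the first $\min(K,\lfloor(1-\epsilon)N/n\rfloor)$ treatments $n$ times. Keep those whose likelihood ratio of $\pi_s$ to $\gamma$ is at least one.
   - *Few metrics.* Let $v=v(s)$ and $y=(1-3\epsilon)N\tau^2\|v\|^2/(2K)$. Sample each treatment $a$ at most $n_f$ times. Discard it as soon as
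$$R_i=\sum_{j\le i}\left(\tau\langle v,\mathbf x_a^j\rangle-\tfrac12\tau^2\|v\|^2\right)\le-y.$$
3. Measure the survivors. **Return** the one maximizing $\min_m(\widetilde\theta_{a,m}-\widetilde\theta_{0,m})$.

If the budget runs out or nothing survives, return any treatment.

---

**Theorem 3.1.** *In the setting of Section 1.1, suppose $N/N^*\to x\in[0,\infty)$. Then*
$$\mathrm{err}(N)\longrightarrow\begin{cases}\max(0,1-x)&\text{if }M\ge(\log K)^{4+\eta},\\ e^{-x}&\text{if }M\le(\log K)^{4-\eta}\text{ and }d=1.\end{cases}$$
*Algorithm 1 attains these limits as $K\to\infty$ and then $\epsilon\to0$.*

We need three preliminary facts. The first two show that measurement preserves the winner.

**Proposition 3.2.** *Let $d=1$. Rank treatments by a common score that is nondecreasing in each coordinate of $\boldsymbol\theta_a$ and almost surely has no ties. Then whp the winner still wins after each of its coordinates is lowered by $1/(L\sqrt M)$.*

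*Proof.* Let $w=\mathbf 1/(L\sqrt M)$, and let $a'$ be the winner. The events that $a$ wins with mean $\boldsymbol\theta_a-w$ are disjoint, because each implies $a=a'$. By a Gaussian change of measure and Jensen's inequality, their probabilities sum to
$$\mathbb E e^{-\langle w,\boldsymbol\theta_{a'}\rangle-\|w\|^2/2}\ge e^{-\|w\|\sqrt{2L}-\|w\|^2/2}.$$
This tends to one because $\|w\|=1/L$. □

**Proposition 3.3.** *In either regime, whp $a^*$ is unchanged when $\boldsymbol\theta_0$ is replaced by $\widetilde{\boldsymbol\theta}_0$. The same holds when every $\boldsymbol\theta_a$ is replaced by $\widetilde{\boldsymbol\theta}_a$.*

*Proof.* By Propositions 2.2(c) and 3.2, the top two scores differ whp by at least $1/(L^3\ell)$.

The pairs $(\boldsymbol\theta_a,\widetilde{\boldsymbol\theta}_a)$ are independent, and each is exchangeable. With $t=n_f\tau^2$, Gaussian regression gives
$$\widetilde{\boldsymbol\theta}_a-\boldsymbol\theta_a=-\mathbf P_t\boldsymbol\Gamma^{-1}\boldsymbol\theta_a+\zeta_a.$$
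Here $\zeta_a$ is a centered Gaussian, independent of the true means, with covariance at most $2\mathbf P_t\preceq2\boldsymbol\Sigma/t_f$.

The increase in $S_a$ is at most the increase in the metric attaining its minimum. The index of that metric is independent of $\zeta_a$ and $\zeta_0$. Also, $\max_a\|\boldsymbol\theta_a\|_\infty\le C(\ell+\sqrt L)$ whp. A union bound over treatments shows that whp no score increases by more than
$$C\left(\frac{\ell+\sqrt L}{t_f}+\sqrt{L/t_f}\right)=o\left(\frac1{L^3\ell}\right).$$
Exchangeability gives the same bound for decreases. The argument is identical when only the control is replaced. □

**Proposition 3.4.** *Let $d=1$. Run the sequential screen with a deterministic $v$ such that $J=\|v\|^2$ lies in $[L^c,CL]$ and $N\tau^2J/(2K)$ has a finite positive limit. Suppose $1\le t_f\le L^C$. Then:*

*(a) A treatment with $\langle v,\boldsymbol\theta_a\rangle\ge(1-\epsilon)J$ is discarded with probability at most $e^{-(1-2\epsilon)y}$.*

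*(b) Whp the screen, together with measuring the control and all survivors, uses at most $N$ samples.*

*Proof.* Given $\boldsymbol\theta_a$, the increments of $R_i$ are Gaussian with mean $\tau^2(\langle v,\boldsymbol\theta_a\rangle-J/2)$ and variance $\sigma^2=\tau^2J\to0$. Under the hypothesis of (a), $e^{-(1-2\epsilon)R_i}$ is a supermartingale, and Ville's inequality gives the claim.

For (b), note that $n_f\le L^CN/K$. Except with probability $2e^{-\epsilon^2J/2}$, a treatment has $|\langle v,\boldsymbol\theta_a\rangle|\le\epsilon J$. Its drift then lies in $[-\sigma^2,-(1/2-\epsilon)\sigma^2]$. A Gaussian tail bound on $R_{n_f}$ shows that it survives with probability at most $e^{-ct_fJ}$. The expected cost of all measurements is therefore at most $n_f(1+Ke^{-L^c})=o(N)$.

The normal law has decreasing mean residual life, so the expected overshoot below $-y$ for such a treatment is at most $\sigma(1+\sigma)$. Wald's identity bounds its expected number of screening samples by
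$$\frac{y+o(1)}{(1/2-\epsilon)\sigma^2}\le(1-\epsilon+o(1))\frac NK.$$
The exceptional event adds $o(N/K)$ in expectation. The $K$ counts are independent and at most $n_f$, so their sum has standard deviation $o(N)$. Chebyshev's and Markov's inequalities finish the proof. □

*Proof of Theorem 3.1.* By Theorem 2.4, only the upper bound for $x>0$ remains. Generate all screening samples and measurements in advance, including those the algorithm never requests.

The tuple $(\widetilde{\boldsymbol\theta}_0,\boldsymbol\theta_1,\dots,\boldsymbol\theta_K)$ has the prior law. Section 2 therefore applies with the measured control, on which we condition. Let $a'$ be the winner against this control. By Proposition 3.3, it suffices that $a'$ survives and the budget is respected.

Whp the score of $a'$ exceeds $s$. Since $Ke^{-H(s)}=L$, a union bound gives
$$\mathbb P(E\text{ holds for }a')\le o(1)+L\,\mathbb P_{\pi_s}(E)\tag{6}$$
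for any event $E$ concerning one treatment's mean and screening samples.

*Many metrics.* Both $\mathbb P_{\pi_s}(f<1)$ and $\mathbb P_\gamma(f\ge1)$ are at most $\mathbb E_\gamma\sqrt f\le e^{-L^c}$. By (6), the probability that $a'$ is screened and discarded vanishes. Its index is uniform, so it is screened with limiting probability $\min\{1,x(1-\epsilon)/(1+\epsilon)\}$.

Screening uses at most $(1-\epsilon)N$ samples. Since $t_f/t^*\le L^9$, measurement has expected cost at most $n_f(1+Ke^{-L^c})=o(N)$. The budget is thus respected whp.

*Few metrics.* Every exponential tilt of a truncated unit-variance normal is again such a truncation, and has variance at most one. Under $\pi_s$, the variable $\langle v,\boldsymbol\theta\rangle$ is therefore sub-Gaussian with mean $J$ and variance proxy $J$. By (6), whp $\langle v,\boldsymbol\theta_{a'}\rangle\ge(1-\epsilon)J$. Propositions 2.3(a) and 3.4 bound the error by $e^{-(1-2\epsilon)(1-3\epsilon)x}+o(1)$.

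In both cases, let $\epsilon\to0$. □

With many metrics, the samples in steps 1 and 2 can be collected together. Two batches then match every fully adaptive algorithm asymptotically. Correlation enters the optimal budget only through the *smallest* posterior variance $u(t)$, whereas the Bayesian design of [11] is built around the largest. The best-estimated metric in each group is enough to rule out almost all losing treatments.

## 4 Extension to the Joint Launch Probability

Mason and McQueen first define the best treatment through the probability of passing all validation tests. Their Proposition 2.1 then identifies it with the max-min winner. The two can differ, as an example of Zhang et al. [17] shows for Bayesian validation. We show that they also require budgets of different orders.

Let $d=1$, and let validation split $N_V$ samples equally between the treatment and the control. Hold $\alpha\in(0,1)$ and $N_V\tau^2>0$ fixed. The logarithm of the probability of passing all $M$ z-tests is
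$$F_a=\sum_m\psi(\theta_{a,m}-\theta_{0,m}),\qquad\psi(z)=\log\Phi\left(\tfrac12\tau\sqrt{N_V}\,z+\Phi^{-1}(\alpha)\right).$$
The function $\psi$ is strictly increasing and concave, with bounded second derivative. Let $a^\dagger=\arg\max_{a\ge1}F_a$, and let $\mathrm{err}^\dagger(N)$ be the optimal error for this target.

**Theorem 4.1.** *In this setting, suppose $M/\log K\to\infty$ and $N\tau^2\log K/K\to x\in[0,\infty)$. If $x=0$, then $\mathrm{err}^\dagger(N)\to1$. In general, $\limsup\mathrm{err}^\dagger(N)\le e^{-cx}$, where $c>0$ depends only on $\alpha$ and $N_V\tau^2$.*

*Proof.* Proposition 2.1 applies unchanged to the score $F_a$. By (2), the likelihood ratio of $\pi_s$ to $\gamma$ has second moment at most $e^{2tH(s)}$. If $x=0$, choose $n$ with $N/(nK)\to0$ and $n\tau^2L\to0$. Proposition 2.1(a) gives the first claim.

Now let $x>0$. We first show that the plain average of the metrics is a good screen. Define
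$$X_{a,m}=\psi(\theta_{a,m}-\theta_{0,m})-\mathbb E[\psi(\theta_{a,m}-\theta_{0,m})\mid\boldsymbol\theta_0],$$
$$V_a=\frac1{\sqrt M}\sum_mX_{a,m},\qquad U_a=\frac1{\sqrt M}\sum_m\theta_{a,m}.$$
Then $a^\dagger$ maximizes $V_a$. Put $\sigma^2=\mathbb EX_{1,1}^2$ and $\beta=\mathbb E[X_{1,1}\theta_{1,1}]$. Gaussian integration by parts gives $\beta=\mathbb E\psi'(\theta_{1,1}-\theta_{0,1})>0$.

Let $X$ be either $X_{a,m}$ or $X_{a,m}-\beta\theta_{a,m}$. Since $\psi$ grows at most quadratically, $\mathbb Ee^{c|X|}<\infty$ for some $c$. For $|z|\le c/2$, Taylor's theorem gives
$$\log\mathbb E[e^{zX}\mid\boldsymbol\theta_0]=\tfrac12z^2\mathbb E[X^2\mid\boldsymbol\theta_0]+O\left(|z|^3\mathbb E[e^{c|X|}\mid\boldsymbol\theta_0]\right).$$
Take $z=\lambda\sqrt{L/M}$, sum over $m$, and apply the law of large numbers to the control's coordinates. On events of probability tending to one, for every fixed $\lambda$,
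$$\frac1L\log\mathbb E\left[e^{\lambda\sqrt LV_a}\mid\boldsymbol\theta_0\right]\to\frac{\lambda^2\sigma^2}2.$$
The same holds for $V_a-\beta U_a$, with $\sigma^2-\beta^2$ in place of $\sigma^2$.

By the Gärtner–Ellis theorem [3, Theorem 2.3.6], this limit implies $\mathbb P(V_a>z\sqrt L\mid\boldsymbol\theta_0)=K^{-z^2/(2\sigma^2)+o(1)}$ for each $z>0$. Conditional independence then gives $V_{a^\dagger}\ge(\sigma-o(1))\sqrt{2L}$ whp. Chernoff's bound and a union bound give, whp,
$$\max_a(V_a-\beta U_a)\le\left(\sqrt{\sigma^2-\beta^2}+o(1)\right)\sqrt{2L}.$$
Since $\sigma-\sqrt{\sigma^2-\beta^2}\ge\beta^2/(2\sigma)$, we conclude that whp $U_{a^\dagger}\ge\kappa\sqrt L$, where $\kappa=\beta/(2\sigma)$.

Run the sequential screen with $v=\kappa\sqrt{L/M}\,\mathbf 1$ and $t_f=L^8$. Then $\|v\|^2=\kappa^2L$, and whp $\langle v,\boldsymbol\theta_{a^\dagger}\rangle\ge\|v\|^2$. By Proposition 3.4, the budget is respected whp, and $a^\dagger$ is discarded with probability at most $e^{-(1-2\epsilon)(1-3\epsilon)\kappa^2x/2}+o(1)$. Return the survivor with the largest measured score $\widetilde F_a$.

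It remains to check that measurement preserves the winner. By Hoeffding's inequality and $M/L\to\infty$, whp every treatment is below the control on at least $M/3$ metrics. On those metrics $\psi'\ge\psi'(0)>0$. Proposition 3.2 and concavity therefore show that the top two values of $F_a$ differ whp by at least $c\sqrt M/L$.

The difference $\widetilde F_a-F_a$ is a sum of $M$ independent terms $\psi(\widetilde\Delta)-\psi(\Delta)$, where $\Delta,\widetilde\Delta$ are the true and measured effects on one metric. Each term is symmetric by exchangeability, and its absolute value is at most $C(1+|\Delta|+|\widetilde\Delta|)|\widetilde\Delta-\Delta|$. Its sub-exponential norm is thus $O(t_f^{-1/2})$. Bernstein's inequality gives, whp,
$$\max_a|\widetilde F_a-F_a|\le C\sqrt{ML/t_f}=o(\sqrt M/L).$$
Hence, up to an event of vanishing probability, the algorithm returns $a^\dagger$ whenever it survives. □

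For $M\ge(\log K)^{4+\eta}$ independent metrics, passing from the joint objective to the max-min objective therefore multiplies the necessary budget by
$$\Theta\left(\frac{\log K\,\log M}{\log\log K}\right).$$
In this regime the two winners also differ whp. Indeed, the algorithm above finds $a^\dagger$ with probability at least $1-e^{-cx}-o(1)$ for arbitrarily large $x$, while Theorem 2.4 shows that it finds $a^*$ with vanishing probability.

These results are limits, and terms involving $\log\log K$ converge slowly. They concern identifying the best-ranked treatment, which need not be likely to launch when $M$ is large. We have not determined the error curve in the window $M=(\log K)^{4+o(1)}$, for few correlated metrics, or when correlation extends across all of the metrics.
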